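\documentclass[a4paper,12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

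\title{A Short Analysis of Decomposition-Invariant\\ Conditional Gradient for General Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2026 Garber gave a parameter-free conditional gradient method for minimizing a smooth convex function with quadratic growth over a polytope in standard form. Its linear rate involves the dimension of the optimal face, where earlier rates had the ambient dimension. We give a short, self-contained proof of his theorem, for the same algorithm and with the same constant in the rate and the same oracle complexity.

The original proof constructs a transfer of mass between convex decompositions and then shows that a penalized oracle call finds a good vertex. We argue instead from the calls that the algorithm rejects. Their optimal values bound the progress available at every vertex, and a dilation argument turns this into a bound on the error. One telescoping inequality then gives the rate and pays for the remaining calls. The argument also shows that the algorithm can be simplified to a single acceptance test, which improves the constant in the rate from $1/128$ to $1/48$.
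\end{abstract}

\section{Introduction}
We study how many linear optimization calls a conditional gradient (Frank--Wolfe) method needs in order to solve
\begin{align}\label{eq:problem}
\min_{\x\in\mP}f(\x),\qquad
\mP=\{\x\in\reals^n \mid \A\x=\mathbf{b},\ \x(i)\geq0\ \ \forall i\in\mI\}.
\end{align}
Here $\mI\subseteq[n]$, and $\mP$ is a polytope with vertex set $\mV$ and Euclidean diameter $D$. As in \cite{garber2026}, the polytope is scaled so that
\begin{align}\label{eq:scaling}
\bv(i)=0\quad\text{or}\quad\bv(i)\geq1\qquad\text{for all }\bv\in\mV,\ i\in\mI .
\end{align}
The function $f$ is convex and $\beta$-smooth, meaning that $\nabla f$ is $\beta$-Lipschitz on $\mP$ in the Euclidean norm $\|\cdot\|$. Write $f^*$ for the optimal value, $\mX^*$ for the set of minimizers, and $d^*$ for the dimension of the smallest face of $\mP$ that contains $\mX^*$. We assume quadratic growth: for some $\alpha>0$,
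\begin{align}\label{eq:qg}
\dist(\x,\mX^*)^2\leq\frac{2}{\alpha}\bigl(f(\x)-f^*\bigr)\qquad\text{for all }\x\in\mP .
\end{align}
All bounds are expressed through the two quantities
\[
C:=\beta D^2,\qquad
\kappa:=\max\left\{1,\frac{(d^*+1)\beta D^2}{\alpha}\right\}.
\]
An \emph{oracle call} returns a vertex that minimizes a given linear function over $\mP$ or over a given face of $\mP$. Ties may be broken arbitrarily.

The classical method \cite{frank1956,jaggi2013} reaches error $\epsilon$ in $O(C/\epsilon)$ calls. With away steps it eventually converges linearly under strict complementarity, as Gu\'elat and Marcotte showed \cite{guelat1986}. Global linear rates without that assumption are due to Garber and Hazan \cite{garber2016hazan} and to Lacoste-Julien and Jaggi \cite{lacoste2015}. Their methods store the iterate as a convex combination of vertices, and their bounds grow with $n$.

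Garber and Meshi \cite{garber2016meshi} avoided the stored decomposition by taking the away vertex from the smallest face that contains the iterate. On 2-level polytopes, and with tuned step sizes, this \emph{decomposition-invariant} method has a rate governed by the sparsity of the solution. Bashiri and Zhang \cite{bashiri2017}, and later Wirth, Pe\~na and Pokutta \cite{wirth2026}, treated general polytopes, but with an extra factor that can be of order $n$. The difficulty is that one forward step may greatly increase the dimension of the current face. A long run of away steps may then follow, each of which hits the boundary and gains almost nothing.

Garber \cite{garber2026} overcame this by penalizing the forward vertex for the coordinates that it makes positive. His main theorem \cite[Theorem 2]{garber2026} states that the resulting parameter-free method satisfies $f(\x_t)-f^*\leq\frac C2e^{-(t-1)/(128\kappa)}$ and certifies error $\epsilon$ within $O(\kappa[1+\log\max\{1,C/\epsilon\}])$ oracle calls. His proof is the only one we know of. It uses eight lemmas and two results from \cite{garber2016hazan,lacoste2015}. Its core is the construction of matched convex decompositions of the iterate and of a minimizer, followed by a comparison between the oracle's answer and an ideal vertex defined by a concave minimization problem.

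Our contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem 2]{garber2026} in full, for the unchanged algorithm, without the matched decompositions and without the ideal vertex. We use only Carath\'eodory's theorem and elementary facts about faces. Table~\ref{tab:compare} compares the two proofs.
\item We show that the same argument applies to a simpler algorithm, with a better constant. For that algorithm the one induction in our analysis of the rejected calls is not needed.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.17\linewidth}|p{0.43\linewidth}|p{0.29\linewidth}|}
\hline
task & proof in \cite{garber2026} & this paper\\ \hline
bringing in $d^*$ & weighted mass transfer, built on Lemma 5.3 of \cite{garber2016hazan} (Lemmas 1 and 3) & dilation of an extremal pair of points (Lemma~\ref{lem:cert})\\ \hline
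analyzing the penalized calls & ideal vertex, an interval of good penalties, and two-sided bounds on the mass of the answer (Lemma 5) & an upper bound on the values of the rejected calls (Lemma~\ref{lem:scan})\\ \hline
counting steps and calls & separate counts of good steps, bad steps, opening mass and discarded calls (Lemmas 7--10) & inequality \eqref{eq:amortized}, and a count of the failed scans\\ \hline
\end{tabular}
\caption{The two proofs. Lemma numbers in parentheses in the middle column refer to \cite{garber2026}.}
\label{tab:compare}
\end{table}

Several ingredients come from earlier work. The algorithm and the idea of charging boundary steps to the opening mass are Garber's. We also keep his lower bound on the penalty, his per-step decrease, his count of failed scans, and the Cauchy--Schwarz estimate that ends the proof of Lemma~\ref{lem:cert}, whose unweighted form goes back to \cite{garber2016meshi,bashiri2017}. The dilation in that lemma is close in spirit to the description of the facial distance by longest segments, due to Pe\~na and Rodr\'iguez \cite{pena2019}, and to the use of disjoint faces in \cite{wirth2026}. Reading an unsuccessful call as a certificate is the principle behind the lazy methods of Braun, Pokutta and Zink \cite{braun2017}. We do not revisit the separate results of \cite{garber2026} on 2-level and product polytopes.

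Section~\ref{sec:prelim} contains two lemmas that do not depend on the algorithm. Section~\ref{sec:general} states the algorithm and proves the theorem, and Section~\ref{sec:simpler} treats the simpler algorithm.

\section{Technical Preliminaries}\label{sec:prelim}
For $\x\in\mP$ let $J(\x)=\{i\in\mI\mid\x(i)=0\}$, and let $\m_\x\in\{0,1\}^n$ be the indicator vector of $J(\x)$. The smallest face containing $\x$ is $\mF(\x)=\{\y\in\mP\mid\ip{\m_\x,\y}=0\}$. In the terminology of \cite{garber2026}, $\ip{\m_\x,\bv}$ is the \emph{opening mass} of the vertex $\bv$ at $\x$. By \eqref{eq:scaling} it is at least $1$ unless $\bv\in\mF(\x)$. We put
\[
\mu_\x(\bv):=\sqrt{\max\{1,\ip{\m_\x,\bv}\}} .
\]
Moving toward a vertex, or away from one, affects the face as follows.
\begin{itemize}
\item[(F1)] If $\y$ lies on the segment from $\x$ to a vertex $\bv$, then $\dim\mF(\y)\leq\dim\mF(\x)+\ip{\m_\x,\bv}$. Indeed, the affine hull of $\mF(\x)$ is defined by $\A\z=\mathbf{b}$ and the equations $\z(i)=0$, $i\in J(\x)$. By \eqref{eq:scaling}, at most $\ip{\m_\x,\bv}$ of these equations are lost on passing to $\y$.
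\item[(F2)] If $\bv\in\mF(\x)$, then $\x+\theta(\x-\bv)\in\mF(\x)$ for all small $\theta>0$. For $\bv\neq\x$ the largest such $\theta$ is
\[
\gamma(\x,\bv)=\min_{i\in\mI:\ \bv(i)>\x(i)}\frac{\x(i)}{\bv(i)-\x(i)} .
\]
At this value a further coordinate in $\mI$ vanishes, so the point lies in a proper face of $\mF(\x)$.
\end{itemize}

The first lemma says that the error is small if no vertex offers much progress relative to the square root of its opening mass. It is the only place where $d^*$ and quadratic growth are used.

\begin{lemma}[error certificate]\label{lem:cert}
Let $\x\in\mP$, $\nabla=\nabla f(\x)$ and $\bv_-\in\argmax_{\bv\in\mV\cap\mF(\x)}\ip{\bv,\nabla}$. If $\tau\geq0$ satisfies
\begin{align}\label{eq:cert}
\ip{\bv_--\bv,\nabla}\leq\tau\,\mu_\x(\bv)\qquad\text{for all }\bv\in\mV,
\end{align}
then $h:=f(\x)-f^*\leq2(d^*+1)\tau^2/\alpha$. In particular, $Ch\leq2\kappa\tau^2$.
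\end{lemma}

\begin{proof}
Let $\x^*$ be the minimizer nearest to $\x$. By Carath\'eodory's theorem, $\x^*\in\conv\mU$ for a set $\mU$ of at most $s:=d^*+1$ vertices. Choose $(\z,\y)$ in the compact set $\mF(\x)\times\conv\mU$ to maximize
\[
\psi(\z,\y):=\ip{\z-\y,\nabla}-\tau\sqrt s\,\|\z-\y\| .
\]
It suffices to show that the maximum is at most $0$. For then convexity, $\psi(\x,\x^*)\leq0$ and \eqref{eq:qg} give $h\leq\ip{\x-\x^*,\nabla}\leq\tau\sqrt{2sh/\alpha}$.

Suppose that $\psi(\z,\y)>0$, and write $\y=\sum_k\lambda_k\bu_k$ as a convex combination of distinct $\bu_k\in\mU$ with all $\lambda_k>0$. No $\bu_k$ lies in $\mF(\z)$. Otherwise, for small $\theta>0$, the dilated pair
\[
\bigl(\z+\theta(\z-\bu_k),\ \y+\theta(\y-\bu_k)\bigr)
\]
would still lie in $\mF(\x)\times\conv\mU$, by (F2) and $\lambda_k>0$, and would have the larger value $(1+\theta)\psi(\z,\y)$. Hence $M_k:=\ip{\m_\z,\bu_k}\geq1$. Since $J(\x)\subseteq J(\z)$, it follows that $\mu_\x(\bu_k)\leq\sqrt{M_k}$.

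On the coordinates in $J(\z)$ the point $\z$ vanishes, and each entry of $\bu_k$ is $0$ or at least $1$. Therefore
\[
\|\z-\y\|^2\geq\sum_{i\in J(\z)}\Bigl(\sum_k\lambda_k\bu_k(i)\Bigr)^2
\geq\sum_k\lambda_k^2\sum_{i\in J(\z)}\bu_k(i)^2\geq\sum_k\lambda_k^2M_k .
\]
Using $\ip{\z,\nabla}\leq\ip{\bv_-,\nabla}$, then \eqref{eq:cert}, and then Cauchy--Schwarz, we get
\[
\ip{\z-\y,\nabla}\leq\sum_k\lambda_k\ip{\bv_--\bu_k,\nabla}
\leq\tau\sum_k\lambda_k\sqrt{M_k}\leq\tau\sqrt s\,\|\z-\y\| .
\]
This contradicts $\psi(\z,\y)>0$.
\end{proof}

The second lemma is the standard estimate for exact line-search.

\begin{lemma}[line-search]\label{lem:ls}
Let $\x,\ \x+\gamma\q\in\mP$, where $\gamma>0$, $\|\q\|\leq D$ and $\rho:=-\ip{\q,\nabla f(\x)}>0$. Let $\eta^*$ minimize $f(\x+\eta\q)$ over $\eta\in[0,\gamma]$. If $\rho\leq C\gamma$, then $f(\x)-f(\x+\eta^*\q)\geq\rho^2/(2C)$. Otherwise $\eta^*=\gamma$.
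\end{lemma}

\begin{proof}
On $[0,\gamma]$ the derivative of $\eta\mapsto f(\x+\eta\q)$ is at most $-\rho+C\eta$. In the first case, integrate this bound from $0$ to $\rho/C$. In the second case the derivative is negative on the whole interval.
\end{proof}

\section{Algorithm for General Polytopes}\label{sec:general}

\subsection{The algorithm and its guarantee}
Algorithms~\ref{alg:search} and~\ref{alg:main} below are Algorithms 2 and 3 of \cite{garber2026}, up to notation. They share one variable, the penalty $\omega$, which keeps its value from one iteration to the next. We call one execution of the for loop in Algorithm~\ref{alg:search} a \emph{scan}. A scan \emph{fails} if it rejects all of its candidates $\w$, and $\omega$ is reduced exactly when this happens.

\begin{algorithm}[H]
\caption{Opening search \cite{garber2026}}\label{alg:search}
\begin{algorithmic}
\STATE input: point $\x$, gradient $\nabla$, gaps $g$ and $G$
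\WHILE{$G<2\omega$}
\STATE $j_{\max}\gets1+\lceil\log_2\max\{1,g/\omega\}\rceil$
\FOR{$j=0,\ldots,j_{\max}$}
\STATE $\w\gets\argmin_{\bv\in\mV}\ip{\bv,\nabla+2^{-j-1}\omega\,\m_\x}$,\quad $L\gets\ip{\m_\x,\w}$
\STATE \textbf{if} $L\geq4^{j-1}$ \textbf{and} $\ip{\x-\w,\nabla}^2\geq\frac34\omega^2L$ \textbf{then return} $(\w,L)$
\ENDFOR
\STATE $\omega\gets\frac{\sqrt3}{2}\omega$
\ENDWHILE
\RETURN $(\x,0)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Decomposition-invariant conditional gradient for general polytopes \cite{garber2026}}\label{alg:main}
\begin{algorithmic}
\STATE input: $\x_0\in\mP$
\STATE $\x_1\gets\argmin_{\bv\in\mV}\ip{\bv,\nabla f(\x_0)}$
\FOR{$t=1,2,\ldots$}
\STATE $\nabla_t\gets\nabla f(\x_t)$,\quad $g_t\gets\max_{\bv\in\mV}\ip{\x_t-\bv,\nabla_t}$
\STATE \textbf{if} $g_t=0$ \textbf{then return} $\x_t$
\STATE \textbf{if} $t=1$ \textbf{then} $\omega\gets g_1$
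\STATE $\bv_{t,+}\gets\argmin_{\bv\in\mV\cap\mF(\x_t)}\ip{\bv,\nabla_t}$,\quad
$\bv_{t,-}\gets\argmax_{\bv\in\mV\cap\mF(\x_t)}\ip{\bv,\nabla_t}$
\STATE $G_t\gets\ip{\bv_{t,-}-\bv_{t,+},\nabla_t}$,\quad
$(\w_t,L_t)\gets$ Algorithm~\ref{alg:search}$(\x_t,\nabla_t,g_t,G_t)$
\STATE $(\q_t,\gamma_t)\gets
\begin{cases}
(\w_t-\x_t,\ 1)&\text{if }L_t>0,\\
(\bv_{t,+}-\x_t,\ 1)&\text{if }L_t=0\text{ and }\ip{\x_t-\bv_{t,+},\nabla_t}\geq G_t/2,\\
(\x_t-\bv_{t,-},\ \gamma(\x_t,\bv_{t,-}))&\text{otherwise (away step)}
\end{cases}$
\STATE $\eta_t\gets\argmin_{\eta\in[0,\gamma_t]}f(\x_t+\eta\q_t)$,\quad $\x_{t+1}\gets\x_t+\eta_t\q_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $h_t=f(\x_t)-f^*$. The iterates are feasible and $h_t$ is nonincreasing for $t\geq1$. By convexity $h_t\leq g_t$, so the computed gap $g_t$ certifies the error.

\begin{theorem}[{Garber \cite[Theorem 2]{garber2026}}]\label{thm:main}
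Let $f$ be convex and $\beta$-smooth on $\mP$, and assume \eqref{eq:qg}. Then all iterates $\x_t$, $t\geq1$, of Algorithm~\ref{alg:main} satisfy
\begin{align}\label{eq:rate}
h_t\leq\frac{C}{2}\exp\left(-\frac{t-1}{128\,\kappa}\right).
\end{align}
Moreover, for any $\epsilon>0$ the algorithm reaches an iterate with $h_t\leq g_t\leq\epsilon$, and computes $g_t$, within
\begin{align}\label{eq:calls}
O\bigl(\kappa\,[1+\log\max\{1,C/\epsilon\}]\bigr)
\end{align}
oracle calls in total.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}
A rejected candidate is still optimal for its penalized objective, so it carries information about every vertex. We first show that a whole scan of rejected candidates supplies the hypothesis of Lemma~\ref{lem:cert}.

\begin{lemma}[a failed scan is a certificate]\label{lem:scan}
If a scan with penalty $\omega$ fails in iteration $t$, then \eqref{eq:cert} holds at $\x_t$ with $\tau=3\omega$.
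\end{lemma}

\begin{proof}
We omit the index $t$. Dividing $\nabla$, $g$, $G$ and $\omega$ by the same positive number changes neither the scan nor the claim, so let $\omega=1$. Then $G<2$, and hence $\ip{\bv_--\y,\nabla}\leq2$ for all $\y\in\mF(\x)$, including $\y=\x$. We show by induction on $j\geq0$ that
\begin{align}\label{eq:phi}
\phi_j:=\max_{\bv\in\mV}\left\{\ip{\bv_--\bv,\nabla}-\frac{\ip{\m_\x,\bv}}{2^{j+1}}\right\}\leq2+\frac38\,2^j .
\end{align}
If $j>j_{\max}$, then $\phi_j\leq2+g\leq2+\frac14\,2^j$. If $j\leq j_{\max}$, the maximum is attained by the candidate $\w$ that was rejected at index $j$. Let $L$ be its opening mass.
\begin{itemize}
\item If $L=0$, then $\w\in\mF(\x)$ and $\phi_j\leq2$.
\item If $1\leq L<4^{j-1}$, then $j\geq1$. Using $\w$ in the maximum that defines $\phi_{j-1}$ gives $\phi_j\leq\phi_{j-1}+L/2^{j+1}\leq2+(\frac3{16}+\frac18)2^j$.
\item If $L\geq4^{j-1}$, then $\w$ failed the second test. So, by the AM--GM inequality, $\ip{\x-\w,\nabla}\leq\frac{\sqrt3}{2}\sqrt L\leq L/2^{j+1}+\frac38\,2^j$. Now add $\ip{\bv_--\x,\nabla}\leq2$.
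\end{itemize}
This proves \eqref{eq:phi}. Given $\bv\in\mV$, let $\mu=\mu_\x(\bv)\geq1$ and choose $j\geq0$ with $a:=2^j/\mu\in[1,2]$. The convex function $\frac{3a}8+\frac1{2a}$ is at most $1$ at both ends of this interval, so \eqref{eq:phi} gives
\[
\ip{\bv_--\bv,\nabla}\leq2+\Bigl(\frac{3a}{8}+\frac1{2a}\Bigr)\mu\leq2+\mu\leq3\mu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with three standard bounds (cf.\ \cite{lacoste2015}):
\begin{align}\label{eq:standard}
h_t\leq C/2,\qquad g_t\leq C,\qquad g_t^2\leq2Ch_t .
\end{align}
To see them, let $\y\in\mP$ and let $\bv$ minimize $\ip{\cdot,\nabla f(\y)}$ over $\mV$. Smoothness and convexity give
\[
f^*\leq f(\bv)\leq f(\y)-\ip{\y-\bv,\nabla f(\y)}+C/2\leq f^*+C/2 .
\]
Taking $\y=\x_0$ yields $h_t\leq h_1\leq C/2$, and taking $\y=\x_t$ yields $g_t\leq h_t+C/2\leq C$. If $g_t>0$, Lemma~\ref{lem:ls} with $\q=\bv-\x_t$ and $\gamma=1$ then gives the third bound. In particular, $Ch_t>0$ in every iteration in which the algorithm does not stop.

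\medskip\noindent\emph{The penalty.}
Every value that $\omega$ takes during iteration $t$ satisfies
\begin{align}\label{eq:penalty}
Ch_t\leq24\kappa\,\omega^2 .
\end{align}
Initially $\bv_{1,-}=\x_1$, because $\x_1$ is a vertex, so Lemma~\ref{lem:cert} applies with $\tau=g_1=\omega$. After a failed scan, Lemmas~\ref{lem:scan} and~\ref{lem:cert} give $Ch_t\leq18\kappa\omega^2=24\kappa(\frac{\sqrt3}2\omega)^2$, which is \eqref{eq:penalty} for the reduced penalty. Passing to the next iteration does not increase $h_t$. This proves \eqref{eq:penalty}, and it also shows that each call of Algorithm~\ref{alg:search} terminates.

\medskip\noindent\emph{One inequality for all steps.}
Let $\delta_t=(h_t-h_{t+1})/h_t\in[0,1]$, $d_t=\dim\mF(\x_t)$ and $\ell_t=\max\{1,L_t\}$. We claim that
\begin{align}\label{eq:amortized}
\ell_t\leq128\kappa\,\delta_t+d_t-d_{t+1}.
\end{align}
Let $\rho_t=-\ip{\q_t,\nabla_t}$, and let $\omega$ be the penalty at the end of iteration $t$. If $L_t=0$, then $\rho_t\geq G_t/2\geq\omega$. If $L_t>0$, then $\rho_t>0$ by comparing $\w_t$ with $\x_t$ in the penalized objective, and $\rho_t^2\geq\frac34\omega^2L_t$ by the second test. In both cases $\rho_t\geq\frac{\sqrt3}{2}\omega\sqrt{\ell_t}$, and $d_{t+1}\leq d_t+\ell_t$ by (F1) and (F2).

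If $\rho_t\leq C\gamma_t$, then Lemma~\ref{lem:ls} and \eqref{eq:penalty} give
\begin{align}\label{eq:decrease}
\delta_t\geq\frac{\rho_t^2}{2Ch_t}\geq\frac{\rho_t^2}{48\kappa\,\omega^2}.
\end{align}
Hence $128\kappa\delta_t\geq2\ell_t$, and \eqref{eq:amortized} follows. If $\rho_t>C\gamma_t$, the step is an away step, since the other steps have $\rho_t\leq g_t\leq C$ and $\gamma_t=1$. By Lemma~\ref{lem:ls} it has $\eta_t=\gamma_t$. So $d_t-d_{t+1}\geq1=\ell_t$ by (F2), and \eqref{eq:amortized} holds again.

\medskip\noindent\emph{The rate.}
Sum \eqref{eq:amortized} over the first $T$ steps and use $d_1=0$. Together with $h_{t+1}=(1-\delta_t)h_t$, this gives
\begin{align}\label{eq:summed}
T\leq\sum_{t=1}^T\ell_t\leq128\kappa\sum_{t=1}^T\delta_t,
\qquad
h_{T+1}\leq\frac C2\exp\Bigl(-\sum_{t=1}^T\delta_t\Bigr),
\end{align}
which proves \eqref{eq:rate}.

\medskip\noindent\emph{The oracle calls.}
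Let $T\geq1$ be such that $g_1,\ldots,g_T>\epsilon$. Then $\epsilon<C$, and we put $\Lambda=1+\log(C/\epsilon)$. By \eqref{eq:standard}, $h_T>\epsilon^2/(2C)$, so the second part of \eqref{eq:summed} gives $\sum_{t<T}\delta_t\leq2\log(C/\epsilon)$. As $\delta_T\leq1$, the first part gives $\sum_{t\leq T}\ell_t\leq256\kappa\Lambda$.

Outside failed scans, iteration $t$ makes three calls, and $j+1$ more if a candidate is accepted at index $j$. In that case $j\leq4^{j-1}\leq L_t$ by the first test. So these calls number at most $5\ell_t$ in iteration $t$, and $O(\kappa\Lambda)$ in total.

For the failed scans, \eqref{eq:standard} and \eqref{eq:penalty} give $\epsilon<g_t\leq7\sqrt\kappa\,\omega$ throughout the first $T$ iterations. Thus each scan makes at most $3+\log_2(7\sqrt\kappa)=O(\sqrt\kappa)$ calls. The penalty starts at $g_1\leq C$ and stays above $\epsilon/(7\sqrt\kappa)$, so $O(\log(7\sqrt\kappa\,C/\epsilon))=O(\sqrt\kappa\,\Lambda)$ scans fail. They too cost $O(\kappa\Lambda)$ calls.

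Hence the iterations before the first one with $g_t\leq\epsilon$, if there are any, make $O(\kappa\Lambda)$ calls. One call for $\x_1$ and one for the last gap complete the bound \eqref{eq:calls}.
\end{proof}

\section{A Simpler Algorithm for General Polytopes}\label{sec:simpler}
The proof above uses a failed scan only through the bound \eqref{eq:phi} on the optimal values of its calls. Algorithm~\ref{alg:simple} tests these values directly. It has no test on the opening mass, and it uses neither $\bv_{t,+}$ nor $G_t$.

\begin{algorithm}[H]
\caption{Choice of direction with a single acceptance test}\label{alg:simple}
\begin{algorithmic}
\STATE input: point $\x$, gradient $\nabla$, gap $g$, away vertex $\bv_-$
\WHILE{$\ip{\bv_--\x,\nabla}<\omega$}
\FOR{$k=1,\ldots,\lfloor g/\omega\rfloor$}
\STATE $\bc\gets\nabla+\frac{\omega}{k}\m_\x$,\quad $\w\gets\argmin_{\bv\in\mV}\ip{\bv,\bc}$
\STATE \textbf{if} $\ip{\x-\w,\bc}\geq k\omega$ \textbf{then return} $(\w-\x,\ 1)$
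\ENDFOR
\STATE $\omega\gets\frac{\sqrt3}{2}\omega$
\ENDWHILE
\RETURN $(\x-\bv_-,\ \gamma(\x,\bv_-))$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:simple}
In Algorithm~\ref{alg:main}, omit $\bv_{t,+}$, $G_t$ and the call of Algorithm~\ref{alg:search}, and let $(\q_t,\gamma_t)$ be the output of Algorithm~\ref{alg:simple} on $(\x_t,\nabla_t,g_t,\bv_{t,-})$. Then Theorem~\ref{thm:main} holds with $48$ in place of $128$.
\end{theorem}

\begin{proof}
Suppose that a scan, possibly an empty one, fails. For every vertex $\bv$, with $\mu=\mu_\x(\bv)$, and every integer $k\geq1$, we have $\ip{\x-\bv,\nabla}\leq\omega(k+\mu^2/k)$. For $k\leq g/\omega$ this follows from the rejection at index $k$, and for larger $k$ from the definition of $g$. Add $\ip{\bv_--\x,\nabla}<\omega\leq k\omega$ and take $k=\lfloor\mu\rfloor$. Since $(\mu-k)(\mu-2k)\leq0$,
\[
\ip{\bv_--\bv,\nabla}\leq\omega\,(2k+\mu^2/k)\leq3\omega\mu .
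\]
This is the conclusion of Lemma~\ref{lem:scan}, so \eqref{eq:penalty} holds as before.

For a forward step let $k_t$ be the accepted index and $L_t$ the opening mass of the accepted vertex. For an away step let $k_t=1$ and $L_t=0$. In both cases $d_{t+1}\leq d_t+L_t$ and $\rho_t\geq\omega(k_t+L_t/k_t)\geq\omega\sqrt{k_t+L_t}$. As before, either \eqref{eq:decrease} holds or the step is an away step that lowers the dimension. Therefore
\[
k_t\leq48\kappa\,\delta_t+d_t-d_{t+1}.
\]
This replaces \eqref{eq:amortized}, and summing it gives the rate. Outside failed scans, iteration $t$ makes at most $2+k_t\leq3k_t$ calls. Each failed scan makes at most $g_t/\omega\leq7\sqrt\kappa$ calls. The count in the proof of Theorem~\ref{thm:main} therefore applies with $k_t$ in place of $\ell_t$.
\end{proof}

\end{document}
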